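# Uniform Convergence and Blow-up of the States in the Source Representation Method for State-Constrained Boundary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The source representation method of Tröltzsch and Yousept for a state-constrained Robin boundary control problem is studied. Its two parameters are coupled by $\varepsilon=c_0\lambda^{1+c_1}$ with $0\le c_1<1$, and the controls are known to converge in $L^2$ in every dimension $N$. We determine when the states converge uniformly, for smooth bounded domains and desired states in $L^p$, $p=\max\{2,2N/3\}$. They do so for every continuous state bound if and only if $N\le3$ or $c_1=0$. In all other cases, a Baire generic bound among those active at a given boundary point produces unbounded regularized states, although the optimal state is continuous. Along a subsequence, the growth exceeds any prescribed rate of order $o(|\log\lambda|)$.

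**Keywords.** Boundary control, pointwise state constraints, source representation, Lavrentiev type regularization, uniform convergence, harmonic Bergman projection

**Mathematics Subject Classification (2020).** 49K20, 49M20, 31B15

## 1. Introduction

The maximum norm is the natural norm for a state that has to obey a pointwise bound. For boundary controls in $L^2$, however, convergence of the controls implies uniform convergence of the states only in the plane. In higher dimensions, uniform convergence has to come from the structure of the approximation.

We study this question for the problem

$$\text{minimize }\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\kappa2\|u\|_{L^2(\Gamma)}^2\tag{P}$$

subject to

$$-\Delta y=0\ \text{ in }\Omega,\qquad \partial_\nu y+y=u\ \text{ on }\Gamma,\qquad y\le\psi\ \text{ in }\Omega,$$

where $\Omega\subset\mathbb R^N$ has boundary $\Gamma$ and $\kappa>0$. Let $S:L^2(\Gamma)\to L^2(\Omega)$ be the map $u\mapsto y$. Tröltzsch and Yousept [19, 20] carried the Lavrentiev type regularization of [15] over to (P) by substituting $u=S^*v$. Their problem reads

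$$\begin{cases}\text{minimize }\ \frac12\|SS^*v-y_d\|_{L^2(\Omega)}^2+\frac\kappa2\|S^*v\|_{L^2(\Gamma)}^2+\frac\varepsilon2\|v\|_{L^2(\Omega)}^2\\ \text{subject to }\ \lambda v+SS^*v\le\psi\ \text{ a.e. in }\Omega.\end{cases}\tag{P$_\lambda$}$$

For each rule $\varepsilon=c_0\lambda^{1+c_1}$ with $c_0>0$ and $0\le c_1<1$, the controls converge in $L^2(\Gamma)$, whatever the dimension [20, Theorem 4.2]. The absence of a sufficiently strong convergence of the states is noted as an obstacle in [20, Remark 5.1].

We show exactly when uniform convergence holds on smooth domains, for desired states in $L^{\max\{2,2N/3\}}(\Omega)$ and continuous bounds.

- If $N\le3$ or $c_1=0$, the regularized states converge uniformly (Theorem 4.1).
- If $N\ge4$ and $c_1>0$, they are unbounded for a generic $\psi$ among those for which the constraint is active at a prescribed boundary point (Theorem 5.1). This happens even for a ball and $y_d=0$.

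Thus the rules admitted in [20] are not interchangeable. From dimension four on, only the linear coupling $\varepsilon=c_0\lambda$ guarantees bounded states.

The reason can be described as follows. The regularized state is obtained from the constrained quantity $\lambda v+SS^*v$ by applying $SS^*(SS^*+\lambda)^{-1}$. This operator approaches the harmonic Bergman projection, which maps bounded functions to possibly unbounded Bloch functions, cf. [13]. That fact alone gives no counterexample, because the Lagrange multiplier must be non-negative. We construct a multiplier whose leading part is a positive harmonic function of size $|x-\xi|^{-3}$, at distances between $\lambda^{1/3}$ and $(\lambda^2/\varepsilon)^{1/3}$ from a point $\xi\in\Gamma$. The two scales separate precisely when $c_1>0$, and Harnack's inequality permits such growth precisely when $N\ge4$.

Let us comment on earlier work. The classical theory [4] requires all states to be continuous, while Schiela [16] obtained multipliers for states of lower regularity. Regularization errors for boundary control were estimated for the virtual control method in [11]. For Moreau–Yosida regularization, the maximum norm of the constraint violation was estimated in [10] from uniform Hölder bounds on the states. Such bounds are unavailable here. We know of no earlier result on uniform convergence or divergence for (P$_\lambda$) with $N\ge3$. The standard devices that we borrow are credited where they occur.

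Section 2 fixes the assumptions and rewrites the optimality system. Section 3 provides kernel estimates and preparatory facts. Convergence is proved in Section 4, and the counterexample is constructed in Section 5.

## 2. Problem formulation

The following hypotheses are in force throughout.

**Assumption 2.1.** The domain $\Omega\subset\mathbb R^N$, $N\ge2$, is bounded and has a $\mathcal C^\infty$ boundary. We have $\psi\in\mathcal C(\overline\Omega)$ and $y_d\in L^p(\Omega)$ with $p=\max\{2,2N/3\}$. Moreover, $\varepsilon=c_0\lambda^{1+c_1}$ with $c_0>0$ and $0\le c_1<1$.

We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$ and $\|\cdot\|_s$ for the norm of $L^s(\Omega)$. The parameter $\lambda$ is always small, and $c,C$ are positive constants independent of it. Set

$$K=SS^*,\qquad \delta=\lambda^2/\varepsilon,\qquad h=\varepsilon^{1/3}.$$

Then $\varepsilon\le C\lambda\le C\delta\to0$.

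Since $S1=1$, problem (P) has admissible controls. Its optimal state is denoted by $\bar y$, or by $\bar y^\psi$ if the bound varies. The solution of (P$_\lambda$) is $v_\lambda$, with state $y_\lambda=Kv_\lambda$. By [20, Theorem 4.2], $y_\lambda\to\bar y$ in $L^2(\Omega)$, and hence pointwise in $\Omega$. For $N=2$ the convergence is uniform, since $S$ is then bounded from $L^2(\Gamma)$ to $\mathcal C(\overline\Omega)$. *In all lemmas and proofs below, we therefore take $N\ge3$.*

According to [20, Theorem 3.1], there is a multiplier $\mu_\lambda\in L^2(\Omega)$ with

$$Dv_\lambda=Ky_d-(K+\lambda)\mu_\lambda,\qquad D:=K^2+\kappa K+\varepsilon.\tag{1}$$

We introduce the commuting self-adjoint operators

$$A=(K+\lambda)^2D^{-1},\qquad Y=K(K+\lambda)D^{-1},\qquad Z=K^2D^{-1}.$$

The optimality system, which is also sufficient by convexity, becomes

$$y_\lambda=Zy_d-Y\mu_\lambda,\tag{2}$$

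$$\mu_\lambda\ge0,\qquad A\mu_\lambda\ge Yy_d-\psi,\qquad \mu_\lambda\,(A\mu_\lambda-Yy_d+\psi)=0.\tag{3}$$

Further, let

$$V=K(K+\kappa)^{-1},\qquad B_j=K(K+\kappa)^{1-j}D^{-1}\quad(j=0,1,2).$$

A direct computation gives $I-B_0=\varepsilon D^{-1}$ and

$$Z=V-\varepsilon B_2,\qquad Y=Z+\lambda B_1,\qquad A=Y+\lambda B_1+\delta(I-B_0).\tag{4}$$

With $\theta=\min\{1,\kappa/c_0\}$ we have $\theta D\le(K+\lambda)(K+\kappa)$. Hence

$$A\ge\theta(K+\lambda)(K+\kappa)^{-1}\ge\theta V\ge cK.\tag{5}$$

## 3. Kernels and potentials

We use the same letter for an integral operator and its kernel. Let $d$ be the distance to $\Gamma$, and define

$$\ell(x,x')=|x-x'|+d(x)+d(x'),\qquad \Phi(s)=\begin{cases}\log(e+1/s),&N=3,\\ s^{3-N},&N\ge4.\end{cases}$$

The function $\ell$ satisfies the triangle inequality, and $\Phi(s/2)\le C\Phi(s)$.

**Lemma 3.1.** *The operators $V$ and $B_j$ have symmetric kernels, continuous on $\overline\Omega\times\overline\Omega$ wherever $\ell>0$, and*

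$$c\,\Phi(\ell)-C\le V\le C\Phi(\ell),\qquad|\nabla_xV|\le C\ell^{2-N},\tag{6}$$

$$|B_j|\le Ch^{-\gamma}\ell^{\gamma-N}\qquad(\gamma=0,1,2).\tag{7}$$

*Every harmonic $g\in\mathcal C^\infty(\overline\Omega)$ satisfies*

$$\|(I-B_0)g\|_\infty\le C\varepsilon\,\|g\|_{\mathcal C^2}^{1/2}\|g\|_{\mathcal C^4}^{1/2}.\tag{8}$$

*If $N=3$, then*

$$\|Yg\|_\infty^2\le C|\log\varepsilon|\,(Ag,g)\qquad\forall g\in L^2(\Omega).\tag{9}$$

*Proof.* Let $P$ be the harmonic extension operator and $\Lambda$ the Dirichlet-to-Neumann map, so that $S=P(\Lambda+1)^{-1}$. Write $OPS^m$ for the pseudodifferential operators of order $m$ and type $(1,0)$ on $\Gamma$. We use the following known facts.

(i) The operators $\Lambda+1$ and $P^*P$ are classical, elliptic, positive and invertible, of orders $1$ and $-1$. Put $P_sf=(Pf)(\cdot-s\nu)$ for small $s>0$. For each $k\ge0$, the family $s^kP_s$ is bounded in $OPS^{-k}$. See [2, 8].

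(ii) Consequently, $T=(S^*S)^{-1/3}$ is positive and elliptic of order one. If $\varphi$ is a symbol of order $m$ on the real line, then $\varphi(T)\in OPS^m$ [17, Chapter XII]. By the closed graph theorem, bounded families of symbols give bounded families of operators.

(iii) The Robin Green function of $\Omega$ is comparable to $|x-x'|^{2-N}$ up to the boundary, see [7, Theorem 1.1].

Let $Q$ vary in a bounded subset of $OPS^m$ with $m>1-N$. By (i), $\max\{s,s'\}^kP_sQP_{s'}^*$ is bounded in $OPS^{m-k}$. For $k=0$, this bounds the kernel of $P_sQP_{s'}^*$ by $C|\xi-\xi'|^{1-N-m}$. Integrating the symbol, with $k=0$ at frequencies below $1/\max\{s,s'\}$ and large $k$ above, gives the bound $C\max\{s,s'\}^{1-N-m}$. Since the Poisson kernel is smooth for interior poles, we conclude that

$$|PQP^*|\le C\ell^{1-N-m}.\tag{10}$$

For $m<1-N$ the kernel is bounded. Each derivative of the kernel raises $m$ by one, because $\partial_iP=PQ_i$ with $Q_i\in OPS^1$. This also gives continuity where $\ell>0$.

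Now $V=S(\kappa+T^{-3})^{-1}S^*$ and $B_j=S\varphi_j(T)S^*$, where

$$\varphi_j(s)=\frac{s^3(\kappa+s^{-3})^{1-j}}{\kappa+s^{-3}+\varepsilon s^3}.$$

On a half-line containing the spectrum of $T$, the symbols $h^\gamma\varphi_j$ are bounded of order $3-\gamma$. Thus (10) yields (7) and the gradient bound in (6). By (iii), the kernel of $K$ is comparable to

$$\int_\Gamma|x-\xi|^{2-N}|x'-\xi|^{2-N}\,ds(\xi),$$

and hence to $\Phi(\ell)$. The difference $V-\kappa^{-1}K$ equals $PQP^*$ with $Q\in OPS^{-5}$. Its kernel is bounded for $N=3$ and is $O(\ell^{7/2-N})$ for $N\ge4$. This proves (6).

For harmonic $g$, we have

$$(I-B_0)g=\varepsilon P(\Lambda+1)^{-1}\varphi_1(T)(\Lambda+1)\,g|_\Gamma.$$

A bounded family in $OPS^3$ is bounded from the Besov space $B^3_{\infty,1}(\Gamma)$ to $B^0_{\infty,1}(\Gamma)\subset L^\infty(\Gamma)$ [18, Chapter 6]. Interpolation between $\mathcal C^2$ and $\mathcal C^4$ and the maximum principle give (8).

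Finally, let $N=3$ and $v=(K+\lambda)D^{-1}g$. Then $Yg=SS^*v$ and $(Dv,v)=(Ag,g)$. Elliptic regularity gives

$$\|Yg\|_{H^{3/2}}^2+h^3\|Yg\|_{H^3}^2\le C\big(\|S^*v\|^2_{L^2(\Gamma)}+\varepsilon\|v\|_2^2\big)\le C(Ag,g).$$

Extending $Yg$ to $\mathbb R^3$ and splitting its Fourier integral at frequency $1/h$, as in [3], we obtain (9). □

By (4) and (7), we may write

$$A=\delta I+V+E,\qquad |E|\le C\delta\min\{\ell^{-N},h^{-1}\ell^{1-N}\}.\tag{11}$$

The kernel of $Y-V$ obeys the same bound with $\lambda$ in place of $\delta$.

**Lemma 3.2.** (a) *$Yy_d$ and $Zy_d$ converge to $Vy_d$ in $\mathcal C(\overline\Omega)$.*

(b) *We have $\|\mu_\lambda\|_1+(A\mu_\lambda,\mu_\lambda)+\varepsilon\|v_\lambda\|_2^2\le C$, uniformly for $\psi$ in bounded subsets of $\mathcal C(\overline\Omega)$. Moreover, $V\mu_\lambda\to Vy_d-\bar y$ pointwise in $\Omega$.*

(c) *The functions $\mu_\lambda$ and $y_\lambda$ belong to $\mathcal C(\overline\Omega)$. If $\lambda$ is fixed and a uniformly bounded sequence of state bounds converges to $\psi$ in $L^2(\Omega)$, then the associated states converge uniformly to $y_\lambda$.*

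*Proof.* By (6), (7) and Hölder's inequality, $V$ and $B_j$ map $L^{2N/3}(\Omega)$ into $\mathcal C(\overline\Omega)$, the latter with norm at most $C\varepsilon^{-1/2}$. Since $\lambda\varepsilon^{-1/2}\to0$, (a) follows from (4).

From $S1=1$, (5) and (3), we obtain

$$\|\mu_\lambda\|_1^2\le C(K\mu_\lambda,\mu_\lambda)\le C(A\mu_\lambda,\mu_\lambda)\le C\|Yy_d-\psi\|_\infty\|\mu_\lambda\|_1.$$

By (1), $(Dv_\lambda,v_\lambda)^{1/2}\le\|y_d\|_2+(A\mu_\lambda,\mu_\lambda)^{1/2}$. This gives the bounds in (b), cf. [20, Theorem 5.2]. The pointwise limit follows from (2) and $|(Y-V)\mu_\lambda|\le C\lambda d^{-N}$.

System (3) is equivalent to

$$\delta\mu_\lambda=\big(Yy_d-\psi-(V+E)\mu_\lambda\big)_+.$$

For fixed $\lambda$, the kernel $V+E$ is $O(|x-x'|^{1-N})$. Finitely many applications of Young's inequality therefore bound $\|\mu_\lambda\|_\infty$ in terms of $\lambda$ and $\|\psi\|_\infty$, and continuity follows. Since $A$ is coercive, $\mu_\lambda$ depends continuously on $\psi$ in $L^2(\Omega)$. For uniformly bounded state bounds, the multipliers thus converge in $L^{2N/3}(\Omega)$, and (2) gives (c). □

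Set $V=+\infty$ where $\ell=0$. Then $V_M=\min\{V,M\}$ is a continuous kernel, and we put $W_M=V-V_M\ge0$. For fixed $k$, (6) shows that

$$\ell(a,a')\le k\,\ell(x,x')\quad\Longrightarrow\quad W_{M'}(x,x')\le C_kW_M(a,a'),\tag{12}$$

provided that $M'$ is large enough in terms of $M$ and $k$.

Let $\pi\ge0$ be a finite measure on $\overline\Omega$. Its potential $V\pi$ is lower semicontinuous, and

$$V\pi(\xi)=\lim_{s\downarrow0}V\pi(\xi-s\nu)\quad(\xi\in\Gamma),\qquad \sup_{\overline\Omega}W_{M'}\pi\le C\sup_{\operatorname{supp}\pi}W_M\pi.\tag{13}$$

The first relation follows from Fatou's lemma if $V\pi(\xi)=\infty$. Otherwise it follows by dominated convergence, since $\ell(\xi,\cdot)\le\ell(\xi-s\nu,\cdot)$. For the second, let $a$ minimize $\ell(x,\cdot)$ on $\operatorname{supp}\pi$. Then $\ell(a,\cdot)\le2\ell(x,\cdot)$ on this support, and (12) applies.

The next lemma is preparatory. Its proof is the classical continuity principle of Evans and Vasilesco [12, Chapter I]. Potential theory was applied to multipliers of state constraints in [5].

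**Lemma 3.3.** (a) *The state $\bar y$ is continuous on $\overline\Omega$. There is a finite measure $\bar\mu\ge0$, supported in $\{\bar y=\psi\}$, with $\bar y=Vy_d-V\bar\mu$ and $\|W_M\bar\mu\|_\infty\to0$ as $M\to\infty$.*

(b) *Every bounded sequence of measures $\pi_n\ge0$ with $V\pi_n\to V\bar\mu$ pointwise in $\Omega$ has a subsequence such that*

$$\lim_{M\to\infty}\lim_{n\to\infty}\|V_M\pi_n-V\bar\mu\|_\infty=0.$$

(c) *The map $\psi\mapsto\bar y^\psi$ is continuous in $\mathcal C(\overline\Omega)$.*

*Proof.* (a) We use the rule $\varepsilon=\kappa\lambda$, for which $\theta=1$. Let $\bar\mu$ be a weak* cluster point of $\mu_\lambda$, and set $\Psi=Vy_d-\psi$. Then $V\bar\mu=Vy_d-\bar y\ge\Psi$ in $\Omega$, and (13) extends the inequality to $\overline\Omega$. On the other hand, (3), (5) and lower semicontinuity give $\int V\bar\mu\,d\bar\mu\le\int\Psi\,d\bar\mu$.

Hence $V\bar\mu=\Psi$ holds $\bar\mu$-a.e. By lower semicontinuity, it holds on all of $\operatorname{supp}\bar\mu$. Dini's theorem gives $W_M\bar\mu\to0$ uniformly on this set, and by (13) on $\overline\Omega$. In particular, $V\bar\mu$ is continuous.

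(b) Pass to a weak* limit $\pi$. By (13), $V\pi=V\bar\mu$ on $\overline\Omega$. We have $V_M\pi_n\to V_M\pi$ uniformly, and $V_M\pi\to V\bar\mu$ uniformly by Dini's theorem.

(c) Let $\psi_n\to\psi$ uniformly. Subtracting the constant $\|\psi_n-\psi\|_\infty$ makes an admissible control for either problem admissible for the other. By strong convexity, the optimal controls converge. The measures $\bar\mu_n$ from (a) are bounded by Lemma 3.2, so (b) applies to every subsequence. On $\operatorname{supp}\bar\mu_n$, we have

$$W_M\bar\mu_n=Vy_d-\psi_n-V_M\bar\mu_n\le\|V\bar\mu-V_M\bar\mu_n\|_\infty+\|\psi_n-\psi\|_\infty.$$

Now (13) and (b) imply $V\bar\mu_n\to V\bar\mu$ uniformly. □

## 4. Convergence analysis

The kernel $E$ in (11) need not have a sign, so the argument of Lemma 3.3 does not apply to (P$_\lambda$). We replace it by a weighted energy estimate. For $N=3$, this requires a bound on the concentration of the multipliers near $\Gamma$. The bound is in the spirit of Cartwright's theorem on harmonic functions with one-sided estimates, see [14].

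**Lemma 4.1.** *If $N=3$, then*

$$\iint|E(x,x')|\,|x-x'|^2\mu_\lambda(x)\mu_\lambda(x')\,dx\,dx'\le C\delta^{1/4}.$$

*Proof.* By (1), the function $\varepsilon v_\lambda+\lambda\mu_\lambda$ lies in the range of $K$ and is therefore harmonic. Lemma 3.2(b) gives

$$|(\mu_\lambda,\Delta\phi)|\le C\delta^{-1/2}\|\Delta\phi\|_2\qquad\forall\phi\in H_0^2(\Omega).$$

Fix $\xi\in\Gamma$ and put $\Omega_\varrho=\{x\in\Omega:|x-\xi|<\varrho\}$. Let $0<s\le\varrho\le\varrho_0$, with $\varrho_0$ small. We choose $\phi=\chi\,\beta(d)$. Here $\chi$ is a standard cutoff between $\Omega_\varrho$ and $\Omega_{2\varrho}$, while $\beta(0)=0$ and $\beta'(t)=\min\{t,s\}$. Then

$$|\Delta\phi-\chi\mathbf 1_{\{d<s\}}|\le C\frac s\varrho\mathbf 1_{\Omega_{2\varrho}},\qquad\|\Delta\phi\|_2\le C\varrho s^{1/2}.$$

Regarding $\mu_\lambda$ as a measure, we find

$$\mu_\lambda(\Omega_\varrho\cap\{d<s\})\le C\frac s\varrho\,\mu_\lambda(\Omega_{2\varrho})+C\varrho\,(s/\delta)^{1/2}.$$

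Taking $\varrho=\varrho_0$ and covering $\Gamma$ gives $\mu_\lambda(\{d<s\})\le C(s/\delta)^{1/2}$. We insert this on the right-hand side and take $\varrho=s^{1/3}$. It follows that $\mu_\lambda(\Omega_s)\le Cs^{5/6}\delta^{-1/2}$, uniformly in $\xi$. As the total mass is bounded, both estimates hold for all $s>0$.

If $\ell(x,x')<s$, then $d(x)<s$, and $x'$ lies within distance $s$ of a boundary point nearest to $x$. Hence

$$(\mu_\lambda\otimes\mu_\lambda)(\{\ell<s\})\le C\min\{1,s^{4/3}/\delta\}.$$

Since $|E|\,|x-x'|^2\le C\delta/\ell$, the integral in question is at most

$$C\delta\int_0^\infty s^{-2}\min\{1,s^{4/3}/\delta\}\,ds\le C\delta^{1/4}.\qquad\square$$

**Theorem 4.1.** *Let Assumption 2.1 hold, and suppose that $N\le3$ or $c_1=0$. Then $y_\lambda\to\bar y$ in $\mathcal C(\overline\Omega)$ as $\lambda\to0$.*

*Proof.* By (2) and Lemma 3.2(a), we must show that $Y\mu_\lambda\to V\bar\mu$ uniformly. It suffices to do so along every sequence $\lambda\to0$ for which the conclusion of Lemma 3.3(b) holds. We distinguish two cases and choose a radius $r$ in each.

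- Case I: $N=3$. Put $r=\delta^{1/16}$. Then $\Phi(r)\ge c|\log\varepsilon|$.
- Case II: $N\ge4$ and $c_1=0$. Then $\lambda$ and $\delta$ are comparable to $h^3$. Put $r=kh$, where $k\ge1$ will be fixed in Step 2.

In both cases, $r\to0$ and $\lambda\le Cr^3$.

Fix $\eta\in(0,1)$. Choose $M\ge1$ such that

$$\lim_{\lambda\to0}\|V_{M'}\mu_\lambda-V\bar\mu\|_\infty\le\eta\qquad\forall M'\ge M,\tag{14}$$

and write $W=W_M$. Since $Vy_d-\psi\le V\bar\mu$, system (3) gives, for small $\lambda$,

$$(A-V_M)\mu_\lambda=\delta\mu_\lambda+W\mu_\lambda+E\mu_\lambda\le2\eta\quad\text{on }\{\mu_\lambda>0\}.\tag{15}$$

Let $x_0\in\Omega$. Below, all constants and all terms $o(1)$ are uniform in $x_0$. The constants depend on $\eta$ only when written $C_\eta$.

*Step 1: The weight.* Define

$$\ell_r(x)=\max\{\ell(x_0,x),r\},\qquad\zeta=\big(\Phi(\ell_r)^{1/2}-\tau\big)_+,$$

where $\tau$ is a large constant depending on $M$. In double integrals, we write $\zeta=\zeta(x)$ and $\zeta'=\zeta(x')$. If $\zeta\zeta'>0$, the triangle inequality for $\ell$ gives

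$$\Phi(\ell(x,x'))\ge c\,(\tau+\min\{\zeta,\zeta'\})^2.$$

By (6), we can thus fix $\tau$ such that

$$\zeta\zeta'>0\quad\Longrightarrow\quad V(x,x')\ge4M/\theta\ \text{ and }\ W(x,x')\ge c\min\{\zeta,\zeta'\}^2.\tag{16}$$

The weight is a non-increasing function of $\ell(x_0,\cdot)$. Its derivative is bounded by $C\zeta/r$ where $\zeta\ge\tau$, and by $C_\eta$ elsewhere. Therefore

$$(\zeta-\zeta')^2\le|x-x'|^2\big(Cr^{-2}(\zeta^2+\zeta'^2)+C_\eta\big).\tag{17}$$

Set

$$U=(\zeta^2,\mu_\lambda),\qquad U_W=(W\mu_\lambda,\zeta^2\mu_\lambda),\qquad U_A=(A(\zeta\mu_\lambda),\zeta\mu_\lambda).$$

By (16), $\zeta^2\zeta'^2\le CW(x,x')(\zeta^2+\zeta'^2)$. Integration yields

$$U^2\le CU_W.\tag{18}$$

Inequalities of this kind are familiar for quasi-metric kernels, cf. [9].

*Step 2: The energy estimate.* We test (15) with $\zeta^2\mu_\lambda$ and symmetrize, as in the IMS localization formula [6]:

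$$\big((A-V_M)(\zeta\mu_\lambda),\zeta\mu_\lambda\big)+\frac12\iint(W+E)(\zeta-\zeta')^2\,d\mu_\lambda\,d\mu_\lambda\le2\eta U.$$

By (5) and (16), the first term is at least $\frac12U_A+\frac\theta4(W(\zeta\mu_\lambda),\zeta\mu_\lambda)$. Recombining the two terms that contain $W$, we arrive at

$$\frac12U_A+\frac\theta4U_W\le2\eta U+\frac12\iint|E|(\zeta-\zeta')^2\,d\mu_\lambda\,d\mu_\lambda.\tag{19}$$

In Case I, (17) and Lemma 4.1 bound the last integral by $(Cr^{-2}\Phi(r)+C_\eta)\delta^{1/4}=o(1)$.

In Case II, (11) and (6) give

$$|E|\,|x-x'|^2\le C\min\{h^2\ell^{3-N},h^3\ell^{2-N}\}\le Ch^2W+C_\eta h^3.$$

Moreover, $(W\mu_\lambda,\mu_\lambda)\le C$ by (5), (6) and Lemma 3.2(b). Hence the last integral in (19) is at most $Ck^{-2}U_W+o(1)(U+1)$. We fix $k$, independently of $\eta$, so that the term with $U_W$ is absorbed on the left.

In both cases, (18) and (19) imply

$$U+U_A^{1/2}\le C\eta+o(1).\tag{20}$$

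Let $\Sigma=\{x\in\Omega:\Phi(\ell(x_0,x))>4\tau^2\}$. For small $\lambda$, we have $\Phi(\ell_r)\le4\zeta^2$ on $\Sigma$. The function $\lambda\ell_r^{-N}$ is at most $C\Phi(\ell_r)$ everywhere, and it is $o(1)$ outside $\Sigma$. Thus

$$\int_\Sigma\Phi(\ell_r)\,d\mu_\lambda+\lambda\int_\Omega\ell_r^{-N}\,d\mu_\lambda\le C\eta+o(1).\tag{21}$$

*Step 3: Distances below $r$.* We construct a function $\chi$ with $0\le\chi\le1$ that equals one where $\ell(x_0,\cdot)\le r$, is $o(1)$ outside $\Sigma$, and satisfies

$$|Y(\chi\mu_\lambda)(x_0)|\le C\eta+o(1).\tag{22}$$

In Case I, take $\chi=\zeta/(\Phi(r)^{1/2}-\tau)$. Then (22) follows from (9), (20) and $\Phi(r)\ge c|\log\varepsilon|$.

In Case II, let $\chi$ be the indicator function of $\{\ell(x_0,\cdot)\le r\}$. By (15), $\delta\mu_\lambda(x_0)\le2\eta+|E\mu_\lambda(x_0)|$. We split the integral at $\ell=\vartheta h$, where $0<\vartheta<1$. By (11) and (21),

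$$\delta\mu_\lambda(x_0)\le2\eta+C\vartheta\,\delta\|\mu_\lambda\|_\infty+C\vartheta^{-N}(\eta+o(1)).$$

We fix $\vartheta$ small and take the supremum over $x_0$, which is finite by Lemma 3.2(c). This gives $h^3\|\mu_\lambda\|_\infty\le C\eta+o(1)$. Since $|Y|\le Ch^2\ell^{1-N}$ for $\ell\le r$, we obtain (22).

*Step 4: Conclusion.* Choose $M'\ge M$, independently of $x_0$ and $\lambda$, with $V(x_0,\cdot)\le M'$ outside $\Sigma$. At $x_0$, we have

$$Y\mu_\lambda-V_{M'}\mu_\lambda=Y(\chi\mu_\lambda)+(Y-V)\big((1-\chi)\mu_\lambda\big)+\int_\Omega\big[(1-\chi)V(x_0,\cdot)-V_{M'}(x_0,\cdot)\big]d\mu_\lambda.$$

The second term is bounded in modulus by $C\lambda\int\ell_r^{-N}d\mu_\lambda$. The last integrand is $o(1)$ outside $\Sigma$. On $\Sigma$, its modulus is at most $C\Phi(\ell_r)$ as soon as $\Phi(r)\ge M'$. Combining (14), (21) and (22), we get

$$\limsup_{\lambda\to0}\|Y\mu_\lambda-V\bar\mu\|_\infty\le C\eta.$$

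Since $\eta$ was arbitrary, the proof is complete. □

## 5. Unbounded regularized states

We turn to the remaining parameters. The main task is to find a non-negative multiplier that has a bounded effect on the constraint (3) and a large effect on the state (2).

**Lemma 5.1.** *Let $N\ge4$, $c_1>0$ and $\xi\in\Gamma$. For small $\lambda$, there is a non-negative $\omega_\lambda\in\mathcal C^\infty(\overline\Omega)$, vanishing for $|x-\xi|\ge2\delta^{1/3}$, such that*

$$\|A\omega_\lambda\|_\infty\le C,\qquad Y\omega_\lambda(\xi)\ge c\log\frac\lambda\varepsilon-C.$$

*Proof.* Take $\xi=0$, with inner normal $e_N$. Put $\rho=\lambda^{1/3}$ and $R=a\delta^{1/3}$, where $a\in(0,1)$ will be fixed in Step 2. Until then, the constants do not depend on $a$, provided that $\lambda$ is small in terms of $a$. Since $c_1>0$,

$$R/\rho=a(\lambda/\varepsilon)^{1/3}\to\infty.$$

*Step 1: A positive harmonic function.* The exterior ball condition gives $x_N\ge-C|x|^2$ on $\overline\Omega$. Hence $|x+se_N|$ is comparable to $|x|+s$ on $\overline\Omega$, for small $s>0$. With $X=x+\rho e_N$, define

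$$g(x)=\begin{cases}X_N|X|^{-4}+R^{-1}|X|^{-2},&N=4,\\ |X|^{-3},&N=5,\\ \int_0^R|X+se_N|^{2-N}s^{N-6}\,ds,&N\ge6.\end{cases}$$

This function is harmonic near $\overline\Omega$, and

$$|\nabla^ig|\le C|X|^{-i}\big(|X|^{-3}+R^{-1}|X|^{-2}\big)\qquad(0\le i\le4).\tag{23}$$

For $x\in\overline\Omega$ with $|x|\le2R$, we also have

$$g\ge cR^{-1}|X|^{-2},\qquad\text{and}\qquad g\ge c|X|^{-3}\ \text{ if }x_N\ge|x|/2.\tag{24}$$

For $N=4$, the first inequality uses $X_N|X|^{-4}\ge-C|X|^{-2}$ and $R\to0$.

Let $\chi$ be a standard cutoff, equal to one for $|x|\le R$ and to zero for $|x|\ge2R$. The function $F=V(\chi g)$ is harmonic and smooth on $\overline\Omega$. From (6) and $0\le\chi g\le C|X|^{-3}$, we obtain

$$|F(x)|\le C\int_{|x'|<2R}\frac{|x-x'|^{3-N}}{(|x'|+\rho)^3}\,dx'\le C\log\Big(2+\frac R{|X|}\Big),\tag{25}$$

$$|\nabla F(x)|\le C\int_{\mathbb R^N}|x-x'|^{2-N}|x'|^{-3}\,dx'=\frac C{|x|}.\tag{26}$$

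Moreover, $V(0,x')\ge c|x'|^{3-N}$ for $|x'|\le2R$. Integration over the cone in (24) yields

$$F(0)\ge c\log(R/\rho).\tag{27}$$

*Step 2: A correction in the kernel of $K$.* Let $\tilde d\in\mathcal C^\infty(\overline\Omega)$ agree with $d$ near $\Gamma$. Following Bell [1], we set $\mathcal Lf=\Delta(\frac12\tilde d^2f)$ for smooth $f$. Since $\tilde d^2f\in H_0^2(\Omega)$, the function $\mathcal Lf$ is orthogonal to the range of $S$. Together with the product rule, this gives

$$K\mathcal Lf=0,\qquad|\mathcal Lf-f|\le C\big(d|f|+d|\nabla f|+d^2|\Delta f|\big).\tag{28}$$

Put $b=\mathcal L(\chi(2\,\cdot)F)$, which vanishes for $|x|\ge R$. We have $d(x)\le|x|$ and $\Delta F=0$, and $F$ is uniformly bounded for $|x|\ge R/2$. Hence (25), (26) and (28) imply

$$\|b-F\|_\infty\le C.\tag{29}$$

For $|x|\le R$, it follows that $|b|\le C(R/|X|)^2$, so that

$$|b|/\delta\le Ca^3R^{-1}|X|^{-2}.$$

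By (24), we can fix $a$ so small that

$$\omega_\lambda:=\chi g-b/\delta\ge0.$$

Since $Kb=0$, we have $Ab=\delta b$ and $Yb=0$.

*Step 3: The remaining terms.* We claim that

$$\|(I-B_0)(\chi g)\|_\infty\le C/\delta.\tag{30}$$

Let $g_1=(1-\chi)g$. Since $B_0\mathcal Lg_1=0$,

$$(I-B_0)(\chi g)=(I-B_0)g-g_1+B_0(g_1-\mathcal Lg_1).$$

By (8) and (23), the first term is bounded by $C\varepsilon\rho^{-6}=C/\delta$. Next, (23) gives $|\nabla^ig_1|\le CR^{-1}(|x|+R)^{-2-i}$ for $i\le2$. Thus $|g_1|\le CR^{-3}$, and by (28),

$$|g_1-\mathcal Lg_1|\le CR^{-1}d\,(|x|+R)^{-3}.$$

Using (7) with $\gamma=0$ and $d(x')\le\ell(x,x')$, we find

$$|B_0(g_1-\mathcal Lg_1)(x)|\le\frac CR\int_{\mathbb R^N}\frac{|x-x'|^{1-N}}{(|x'|+R)^3}\,dx'\le CR^{-3}.$$

As $R^3=a^3\delta$, this proves (30).

We have $\|\chi g\|_\infty\le C/\lambda$, and $(K+\kappa)^{-1}=\kappa^{-1}(I-V)$ is bounded on $L^\infty(\Omega)$. Therefore (30) gives $\|B_j(\chi g)\|_\infty\le C/\lambda$ for $j=0,1,2$. Inserting these bounds into (4), we obtain

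$$Y\omega_\lambda=F+O(1),\qquad A\omega_\lambda=F-b+O(1),$$

uniformly on $\overline\Omega$. The lemma now follows from (27) and (29). □

For $y_d=0$, the function $\omega_\lambda$ is the multiplier belonging to the bound $\psi=-A\omega_\lambda$. Thus uniformly bounded state bounds can produce states of size at least $c\log(\lambda/\varepsilon)$. These bounds still depend on $\lambda$. A category argument removes this dependence.

**Theorem 5.1.** *Let Assumption 2.1 hold with $N\ge4$ and $c_1>0$. Fix $y_d$, a point $\xi\in\Gamma$, a sequence $\lambda_n\downarrow0$, and numbers $L_n\to\infty$ with $L_n=o(|\log\lambda_n|)$. Then*

$$\mathcal X=\{\psi\in\mathcal C(\overline\Omega):\bar y^\psi(\xi)=\psi(\xi)\}$$

*is a non-empty closed subset of $\mathcal C(\overline\Omega)$. For all $\psi$ in a dense $G_\delta$-subset of $\mathcal X$,*

$$y_{\lambda_n}(\xi)<-L_n\quad\text{for infinitely many }n.$$

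*Proof.* The set $\mathcal X$ contains the unconstrained optimal state $Vy_d$, and it is closed by Lemma 3.3(c). By Lemma 3.2(c), the sets

$$\mathcal O_k=\{\psi\in\mathcal X:y_{\lambda_n}(\xi)<-L_n\text{ for some }n\ge k\}$$

are open in $\mathcal X$. In view of Baire's theorem, it remains to prove that each of them is dense.

Let $\psi\in\mathcal X$, with $\bar y$ and $\bar\mu$ as in Lemma 3.3, and let $\eta\in(0,1)$. The relatively open set $O=\{\psi-\bar y<\eta\}\subset\overline\Omega$ contains $\xi$ and $\operatorname{supp}\bar\mu$.

We first find $m\in\mathcal C_c^\infty(O\cap\Omega)$ with

$$m\ge0,\qquad\|Vm-V\bar\mu\|_\infty\le\eta.$$

For small $s>0$, push $\bar\mu$ forward by $x'\mapsto x'_s=x'+s\nabla\tilde d(x')$. The image $\bar\mu_s$ has compact support in $O\cap\Omega$. Since $d(x'_s)\ge cs$, we have $\ell(x,x')\le C\ell(x,x'_s)$. By (12) and Lemma 3.3(a), $\|W_M\bar\mu_s\|_\infty\to0$ as $M\to\infty$, uniformly in $s$. Hence $V\bar\mu_s\to V\bar\mu$ uniformly as $s\to0$. Mollifying $\bar\mu_s$ gives $m$.

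With the operators taken at $\lambda=\lambda_n$, define

$$\mu_n=m+\eta\,\omega_{\lambda_n},\qquad\psi_n=Yy_d-A\mu_n+(\psi-\bar y-\eta)_+.$$

For large $n$, the function $\mu_n\ge0$ is supported in $O$, where the last summand vanishes. Thus $\mu_n$ solves (3) for the continuous bound $\psi_n$. Since $m$ has compact support, (4) and (7) show that $Am$ and $Ym$ converge uniformly to $Vm$. Lemmas 3.2(a) and 5.1 therefore give

$$\|\psi_n-\psi\|_\infty\le C\eta+o(1).$$

By (2) and Lemma 5.1, the regularized state belonging to $\psi_n$ satisfies

$$y_{\lambda_n}(\xi)\le C-c\,\eta\,|\log\lambda_n|<-L_n$$

for large $n$. We fix such an $n\ge k$ with $\|\psi_n-\psi\|_\infty\le C\eta$.

Finally, we restore the contact at $\xi$. Let $\chi$ be continuous and supported in $O$, with $0\le\chi\le1$ and $\chi(\xi)=1$. Put

$$\tilde\psi=(1-\chi)\psi_n+\chi\,\bar y^{\psi_n}.$$

Then $\bar y^{\psi_n}\le\tilde\psi\le\psi_n$, so the optimal state of (P) is the same for $\tilde\psi$ and $\psi_n$. Hence $\tilde\psi\in\mathcal X$. As the support of $\chi$ shrinks to $\xi$, the functions $\tilde\psi$ stay uniformly bounded and tend to $\psi_n$ in $L^2(\Omega)$. By Lemma 3.2(c), a sufficiently small support gives $\tilde\psi\in\mathcal O_k$. Moreover,

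$$\|\tilde\psi-\psi\|_\infty\le\|\psi_n-\psi\|_\infty+\|\bar y^{\psi_n}-\bar y^\psi\|_\infty+\eta.$$

By Lemma 3.3(c), the right-hand side tends to zero with $\eta$. Thus $\mathcal O_k$ is dense. □

Theorems 4.1 and 5.1 together give the announced characterization.

**Corollary 5.1.** *Fix $\Omega$, $\kappa$, $y_d$, $c_0$ and $c_1$ as in Assumption 2.1. The following statements are equivalent.*

1. *For every $\psi\in\mathcal C(\overline\Omega)$, the states $y_\lambda$ converge uniformly to $\bar y$.*
2. *For every $\psi\in\mathcal C(\overline\Omega)$, the states $y_\lambda$ remain bounded in $L^\infty(\Omega)$ as $\lambda\to0$.*
3. *$N\le3$ or $c_1=0$.*

**Remark 5.1.** The proof of Theorem 4.1 uses the smoothness of $\Gamma$, whereas [20] allows Lipschitz boundaries. The bounds $\psi$ furnished by Theorem 5.1 are only claimed to be continuous. We do not decide whether Hölder continuity of $\psi$ restores uniform convergence, or whether the growth can be faster than logarithmic.
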